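\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\Amp}{\mathrm{Amp}}
\newcommand{\CG}{\mathrm{CG}}
\newcommand{\Newt}{\mathcal{N}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}

\begin{document}

\title{Transient Amplification with Conjugate-Gradient Followers:\\ Minimax Laws and the Cost of Warm Starts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A follower that solves its quadratic problem exactly after each leader step amplifies errors by at most $\max\{1,\gamma\sqrt{1+r^2}\}$, where $\gamma<1$ is the contraction factor of the leader and $r$ is the sensitivity of the follower's solution. Ariq and Wiest observed that truncated conjugate gradients never exceeded this Newton value in their experiments, and asked how much of the guarantee carries over. We show that with warm starts it fails by an unbounded factor, and we determine the true growth. For every budget of $k$ inner iterations, the worst amplification over all dimensions is exactly $\max\{1,r\gamma/\sqrt{1-\gamma^2}\}$. If the follower Hessian has condition number at most $\kappa$ and $\gamma\ge1/2$, it is of order $1+r\min\{(1-\gamma)^{-1},1+\log(1+\kappa/k^2)\}^{1/2}$. The amplification is unbounded even when the leader runs gradient descent on a quadratic. It then grows like $r\log\log(1/(1-\gamma))$, with a leading constant between $1/\pi$ and $\sqrt2/\pi$. For isotropic leaders, the setting of the original observation, the Newton value can be exceeded, but never by more than a factor $\sqrt2$. The last three upper bounds follow from an inequality that compares a whole run of conjugate gradients with one proximal step and loses nothing further under restarts.
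\end{abstract}

\section{Introduction}

Inner problems in bilevel and leader--follower methods are seldom solved exactly. A common choice for a quadratic inner problem is to run a few iterations of conjugate gradients (CG), starting from the previous answer. With a linear leader, this gives
\begin{equation}
x_{t}=Ax_{t-1},\qquad y_{t}=\CG_k(y_{t-1},Rx_{t}),\qquad e_t=(x_t,y_t).
\label{eq:cascade}
\end{equation}
Here $Rx$ is the follower's exact response to $x$, and $\CG_k(y,u)$ is the result of $k$ iterations started at $y$ on the problem whose solution is $u$.

\citet[Section~5.1]{ariq2026} analyse the exact solve $y_t=Rx_t$, which they call look-ahead Newton. For all leaders with $\norm A\le\gamma<1$ and all $\norm R\le r$, they prove that $\norm{e_t}/\norm{e_0}$ is at most
\begin{equation}
\Newt(\gamma,r)=\max\{1,\gamma\sqrt{1+r^2}\},
\label{eq:newton}
\end{equation}
which stays bounded as the gap $1-\gamma$ closes. In their experiments Chebyshev iteration exceeded this value and CG did not. Their second open question asks whether a nonlinear argument extends the guarantee to CG.

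We show that the guarantee extends, up to a constant, for isotropic leaders, and that it already fails for general gradient leaders. The reason is that CG adapts to the spectral scale that dominates its residual. It can finish its work at that scale in one outer step while leaving all lower scales almost untouched. A warm-started follower can therefore store responses to many different past leader states, and these responses add up.

\paragraph{Contributions.}
\begin{enumerate}
\item We compute the worst amplification of \eqref{eq:cascade} exactly, for each horizon and each budget (Theorem~\ref{thm:minimax}). It does not depend on the budget, and its peak grows like $r/\sqrt{1-\gamma}$.
\item We bound the squared norm of a CG follower by twice a matrix-weighted average of its squared past targets (Theorem~\ref{thm:average}). This yields the joint dependence on gap, conditioning and budget up to universal constants (Theorem~\ref{thm:kappa}).
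\item For gradient leaders we prove upper and lower bounds of order $r\log\log(1/(1-\gamma))$ (Theorem~\ref{thm:sym}). The lower bound rests on the fact that CG can be made to imitate gradient descent with any schedule of short steps (Proposition~\ref{prop:simulate}).
\item For isotropic leaders we show that \eqref{eq:newton} holds up to a factor $\sqrt2$ and is false without a factor (Proposition~\ref{prop:iso}).
\end{enumerate}

\paragraph{Scope.}
All statements concern unpreconditioned CG in exact arithmetic, with a fixed follower Hessian. The extremal leader in Theorems~\ref{thm:minimax} and~\ref{thm:kappa} is $\gamma$ times an orthogonal matrix. It is covered by \eqref{eq:newton} but is not a gradient step, so Section~\ref{sec:gradient} treats gradient leaders separately.

\subsection{Related work}

\paragraph{Cascades and warm starts.}
The closest work is \citet{ariq2026}, whose theorems concern followers that are fixed linear maps. Warm-started inner solvers are standard in bilevel and hyperparameter optimization \citep{pedregosa2016,ji2021,arbel2022,lin2024}. They are usually analysed through the contraction factor of the inner solver. For a fixed budget this gives bounds on $\norm{y_t}$ that are polynomial in the condition number, whereas the sharp dependence turns out to be the square root of its logarithm.

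\paragraph{Monotonicity and regularization of CG.}
Within one run of CG the Euclidean error decreases \citep{hestenes1952} and the distance from the starting point increases \citep{steihaug1983}. The upper bound in Theorem~\ref{thm:minimax} is a short consequence of the positivity behind these facts. \citet{druskin2008} and \citet{frommer2009} extended such monotonicity to matrix functions using the sign pattern of the Lanczos matrix, and we borrow this device. The slope at zero of the residual polynomial serves as an effective time in regularization theory \citep{nemirovskii1986}. \citet{hucker2025} use it to compare the prediction error of one CG run with those of gradient flow and ridge regression. Their comparison puts a constant factor on the term carrying the initial error, which would compound under restarts. In ours the starting point has coefficient one.

\paragraph{Restarted Krylov methods.}
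For a fixed right-hand side, the directions of restarted CG have been studied from \citet{forsythe1968} to \citet{colbrook2026}. Prescribed behaviour has been constructed for restarted GMRES by choosing a nonsymmetric matrix \citep{vecharynski2009}, and for CG by varying the preconditioner \citep{knyazev2007}. Proposition~\ref{prop:simulate} is in this spirit, but it steers CG through small movements of the solution.

\paragraph{Logarithmic losses in operator theory.}
Loading separate spectral scales at separate times is also the mechanism behind the failure of maximal $\ell^\infty$-regularity for linear recursions; see \citet{kalton2008}. Section~\ref{sec:gradient} uses the Rademacher--Menshov inequality and its extremal example, the triangular part of the Hilbert matrix \citep{kwapien1970,bennett1976}. Their link to powers of a symmetric contraction is known from ergodic theory \citep{burkholder1962,gaposhkin1981}. We prove the versions we need. What is new is the reduction of the nonlinear iteration \eqref{eq:cascade} to these facts, in both directions.

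\paragraph{Organization.}
Section~\ref{sec:setting} defines the worst-case quantities. Sections~\ref{sec:minimax}, \ref{sec:average} and~\ref{sec:gradient} treat general leaders, bounded conditioning and gradient leaders in turn. Section~\ref{sec:examples} gives two small examples. Full proofs are in Appendix~\ref{app:proofs}, and other inner solvers are considered in Appendix~\ref{app:extensions}.

\section{Cascades with a Krylov Follower}
\label{sec:setting}

The follower minimizes $\frac12y^\top Hy+y^\top Gx$, so its exact response is $Rx$ with $R=-H^{-1}G$. Since $G$ is arbitrary, we treat $H$ and $R$ as the data. We call $u_t=Rx_t$ the target at time $t$.

\paragraph{Notation.}
We write $\norm\cdot$ for the Euclidean and spectral norms, $\log$ for the natural logarithm, and $\mathbf 1$ for the all-ones vector. We set $\norm v_H^2=v^\top Hv$, and $\norm v_w^2=v^\top w(H)v$ for a nonnegative function $w$. The set $\mathcal W$ consists of all finite products of functions $\lambda\mapsto(1+s\lambda)^{-1}$ with $s\ge0$. It contains the constant $1$.

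\medskip
The output of $k$ iterations of CG is
\begin{equation}
\CG_k(y,u)=u+p(H)d,\qquad d=y-u,
\label{eq:cg}
\end{equation}
where $p$ minimizes $\norm{p(H)d}_H$ among polynomials with $\deg p\le k$ and $p(0)=1$. With $g=Hd$, such a polynomial is a minimizer exactly when
\begin{equation}
g^\top p(H)H^ig=0,\qquad 0\le i<k.
\label{eq:galerkin}
\end{equation}
All minimizers give the same output. The one of least degree is the \emph{residual polynomial}.

\begin{assumption}[Contractive leader, bounded sensitivity]
\label{ass:main}
We have $H\succ0$, $\norm A\le\gamma$ and $\norm R\le r$, where $0<\gamma<1$ and $r>0$.
\end{assumption}

\begin{definition}[Worst-case amplification]
Let $\Amp_{k,t}(\gamma,r)$ be the supremum of $\norm{e_t}/\norm{e_0}$ in \eqref{eq:cascade} over all $e_0\ne0$ and all $(A,R,H)$ of any finite dimensions that satisfy Assumption~\ref{ass:main}. Put
\[
\Amp_k(\gamma,r)=\sup_{t\ge0}\Amp_{k,t}(\gamma,r).
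\]
We write $\Amp_k(\gamma,r,\kappa)$ when $H$ is restricted to condition number at most $\kappa$. We write $\Amp_k^{\rm sym}$, $\Amp_k^{\rm psd}$ and $\Amp_k^{\rm iso}$ when $A$ is restricted to be symmetric, positive semidefinite, or a nonnegative multiple of $I$.
\end{definition}

\section{An Exact Minimax Law for Every Budget}
\label{sec:minimax}

We begin with the same hypotheses under which the Newton value \eqref{eq:newton} was proved.

\begin{theorem}[Exact law for conjugate-gradient followers]
\label{thm:minimax}
For all $k\ge1$ and $t\ge1$,
\begin{equation}
\Amp_{k,t}(\gamma,r)^2=\max\Big\{1,\ \gamma^{2t}+r^2\sum_{j=1}^t\gamma^{2j}\Big\}.
\label{eq:minimax}
\end{equation}
Consequently,
\begin{equation}
\Amp_k(\gamma,r)=\max\Big\{1,\ \frac{r\gamma}{\sqrt{1-\gamma^2}}\Big\}.
\label{eq:peak}
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
One solve increases $\norm y^2$ by at most $\norm u^2$. For the converse, the leader moves the target through orthogonal blocks of rapidly increasing curvature. Each block has $k$ eigenvalues and uses up the whole budget, so the earlier blocks are not reset and $y_t\approx u_1+\dots+u_t$. See Appendix~\ref{app:proofs}.
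\end{proof}

At $t=1$ the law equals the Newton value. If that value exceeds one, the law is strictly larger at every later horizon, and the ratio of \eqref{eq:peak} to \eqref{eq:newton} diverges as $\gamma\to1$. The effect needs both the warm start and the adaptivity. Cold-started CG obeys \eqref{eq:newton}, and a follower with a fixed short gradient step loses at most a logarithm of the inverse gap. Stopping CG at a small relative residual does not help (Appendix~\ref{app:extensions}).

\section{Bounded Conditioning: A Sharp Trade-off}
\label{sec:average}

The instances behind Theorem~\ref{thm:minimax} are ill conditioned. To see how far this is necessary, we need a substitute for matrix powers. The difficulty is that a residual polynomial can be negative, and arbitrarily large, on the spectrum of $H$. Nevertheless, the follower behaves like an average of its past targets.

\begin{theorem}[Averaging inequality]
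\label{thm:average}
Let $H\succ0$ and $y_j=\CG_{k_j}(y_{j-1},u_j)$ for $1\le j\le t$, with arbitrary targets $u_j$ and budgets $k_j\ge1$. Let $S_j=-p_j'(0)\ge0$, where $p_j$ is the $j$th residual polynomial. For $w\in\mathcal W$ define
\[
w_j(\lambda)=w(\lambda)\prod_{i=j+1}^t\frac1{1+S_i\lambda},\qquad E_0=w_0,\qquad E_j=w_j-w_{j-1}\quad(j\ge1).
\]
Then $E_j\ge0$, $\sum_{j=0}^tE_j=w$, and
\begin{equation}
\norm{y_t}_w^2\le\norm{y_0}_{E_0}^2+2\sum_{j=1}^t\norm{u_j}_{E_j}^2.
\label{eq:average}
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
For a proximal step of length $S_j$, the one-step inequality holds with $1$ in place of $2$ by convexity. For CG, a polynomial identity reduces it to the nonnegativity of three inner products. In a suitably signed Lanczos basis, all vectors and matrices in these products have nonnegative entries. The class $\mathcal W$ is closed under the resulting change of weight, so the inequality telescopes. See Appendix~\ref{app:proofs}.
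\end{proof}

\begin{theorem}[Gap, conditioning and budget]
\label{thm:kappa}
Let $\gamma\in[1/2,1)$, $\kappa\ge1$, $k\ge1$, and
\[
\Gamma=\min\Big\{\frac1{1-\gamma},\ 1+\log\Big(1+\frac{\kappa}{k^2}\Big)\Big\}.
\]
Then
\begin{equation}
\max\Big\{1,\frac{r\sqrt\Gamma}{128}\Big\}\le\Amp_k(\gamma,r,\kappa)\le3+6r\sqrt\Gamma.
\label{eq:kappa}
\end{equation}
\end{theorem}

A bound of order $1+r$ that is uniform in the gap therefore holds if and only if $k=\Omega(\sqrt\kappa)$. This is the budget at which the classical convergence estimate guarantees a constant-factor reduction of the energy error in every solve. With $k=\kappa^{0.49}$, for example, the worst transient has the same order as with a single iteration.

\section{Gradient Leaders and a Double Logarithm}
\label{sec:gradient}

A leader that takes gradient steps on a strongly convex quadratic has a symmetric matrix $A=I-\alpha H_x$, which is positive semidefinite when $\alpha\le1/\norm{H_x}$. In that case every eigencoordinate of $x_t$ decays monotonically, and the construction of Section~\ref{sec:minimax} is not available. The amplification is nevertheless unbounded.

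\begin{theorem}[Gradient leaders]
\label{thm:sym}
Let $k\ge1$.
\begin{enumerate}
\item[(a)] If an integer $N\ge1$ satisfies $(16N)^{4N+1}\le1/(1-\gamma)$, then
\[
\Amp_k^{\rm psd}(\gamma,r)\ge r\Big(\frac{\log N}\pi-1\Big).
\]
\item[(b)] With $N=1+\lfloor\log_2(1/(1-\gamma))\rfloor$,
\[
\Amp_k^{\rm psd}(\gamma,r)\le1+\sqrt2\,r\Big(\frac{\log N}\pi+4\Big).
\]
The same bound holds for $\Amp_k^{\rm sym}$ with $2$ in place of $\sqrt2$.
\end{enumerate}
In particular, for fixed $r$ and uniformly in $k$, as $\gamma\to1$,
\begin{equation}
\frac1\pi-o(1)\le\frac{\Amp_k^{\rm psd}(\gamma,r)}{r\log\log\frac1{1-\gamma}}\le\frac{\sqrt2}\pi+o(1).
\label{eq:loglog}
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
The leader has about $\log(1/(1-\gamma))$ time scales and sheds one orthogonal component at each. By Theorem~\ref{thm:average}, the follower can do little more than record a different partial sum of these components in each of its eigendirections. This costs the logarithm of the number of components. Conversely, a gradient follower with decreasing steps freezes its coordinates one after another, and so applies the triangular part of $R$. For the Hilbert matrix this attains the logarithm. Proposition~\ref{prop:simulate} transfers the example to CG. See Appendix~\ref{app:proofs}.
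\end{proof}

\begin{proposition}[CG imitates every schedule of short steps]
\label{prop:simulate}
Let $(A,R,H)$ satisfy Assumption~\ref{ass:main} with $A\succeq0$, and let $x_t=A^tx_0$. For step sizes $0\le\eta_t<1/\norm H$, define
\begin{equation}
\bar y_0=0,\qquad\bar y_t=\bar y_{t-1}-\eta_tH(\bar y_{t-1}-Rx_t).
\label{eq:schedule}
\end{equation}
Then $\norm{\bar y_T}\le\Amp_k^{\rm psd}(\gamma,r)\norm{x_0}$ for all $T\ge1$ and $k\ge1$.
\end{proposition}

The proof adds $k$ stiff follower coordinates with arbitrarily small targets. They are invisible in the Euclidean norm, yet they dictate the residual polynomial at every step.

\subsection{Isotropic leaders}

The observation of \citet{ariq2026} was made with the leader $A=0.97I$. All targets are then parallel, and Theorem~\ref{thm:average} gives a bound that is uniform in the gap.

\begin{proposition}[The Newton value up to a constant]
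\label{prop:iso}
For all $k\ge1$,
\[
\Amp_k^{\rm iso}(\gamma,r)\le\max\{1,\gamma\sqrt{1+2r^2}\}\le\sqrt2\,\Newt(\gamma,r).
\]
For every $r>0$ there is $\gamma_0<1$ such that $\Amp_k^{\rm iso}(\gamma,r)>\Newt(\gamma,r)$ for all $\gamma\in(\gamma_0,1)$ and all $k\ge1$.
\end{proposition}

\section{Examples}
\label{sec:examples}

Both examples use $k=1$, which is steepest descent with exact line search. They can be checked by hand.

\paragraph{A rotating leader in the plane.}
Let $H=\diag(1,10)$ and $R=rI$, and let $A$ be $\gamma$ times the counterclockwise quarter turn. Start from $x_0=(0,-1)$ and $y_0=0$. The first solve is exact and gives $y_1=r\gamma(1,0)$. The second has target $r\gamma^2(0,1)$ and gives
\[
y_2=r\gamma\,(1-\eta,\ 10\gamma\eta),\qquad\eta=\frac{1+100\gamma^2}{1+1000\gamma^2}.
\]
At the values $\gamma=0.97$ and $r=3$ used by \citet{ariq2026}, we get $\norm{e_2}\approx3.98$, while $\Newt\approx3.07$. A visible violation thus needs neither high dimension nor poor conditioning.

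\paragraph{Overshooting a fixed target.}
Let
\begin{equation}
H_0=\begin{bmatrix}3&-1&0\\-1&12&-1\\0&-1&1\end{bmatrix},\qquad u=\frac1{32}(11,1,1),\qquad y_0=0.
\label{eq:example}
\end{equation}
The successive residuals $H_0(u-y_j)$ are $(1,0,0)$, $(0,1,0)/3$ and $(1,0,1)/36$, and the step sizes are $1/3$, $1/12$ and $1/2$. Hence $y_3=(25,2,1)/72$ and
\begin{equation}
\norm{y_3}^2=\frac{1120}{1107}\norm u^2.
\label{eq:overshoot}
\end{equation}
The excess in norm is about $0.6\%$, which a numerical search could easily miss.

\section{Discussion}

The table collects the worst-case amplifications for fixed $r$ as $\gamma\to1$. Every entry holds for every budget $k$.
\begin{center}
\begin{tabular}{lcc}
\toprule
Leader & Look-ahead Newton & Warm-started CG\\
\midrule
isotropic & $\Newt$ & in $(\Newt,\sqrt2\,\Newt]$\\
positive semidefinite or symmetric & $\Newt$ & $\Theta\big(r\log\log\frac1{1-\gamma}\big)$\\
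any contraction & $\Newt$ & $r\gamma/\sqrt{1-\gamma^2}$\\
\bottomrule
\end{tabular}
\end{center}
Sensitivity alone does not control a warm-started Krylov follower. On the other hand, the loss grows only like $\sqrt{\log\kappa}$ at worst, which is consistent with CG looking benign at moderate conditioning.

We leave two gaps. The constants in \eqref{eq:loglog} and Proposition~\ref{prop:iso} are determined only up to a factor $\sqrt2$. Also, the lower bound for gradient leaders uses a very large dimension and lets the condition number tend to infinity. We do not know the analogue of Theorem~\ref{thm:kappa} for such leaders.

\appendix

\section{Proofs}
\label{app:proofs}

We start with two lemmas. The first underlies all upper bounds, and the second gives the lower bounds in Theorems~\ref{thm:minimax} and~\ref{thm:kappa}.

\begin{lemma}[Positivity in the Lanczos basis]
\label{lem:cone}
Let $d\ne0$ and $g=Hd$. Let $p$ be the residual polynomial and $S=-p'(0)$. Then $S>0$. Define the polynomials
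\[
q=\frac{1-p}\lambda,\qquad h=\frac{q-Sp}\lambda,\qquad f=\frac{S-q}\lambda.
\]
For all $a,b\in\{p,q,h,f\}$ and $w\in\mathcal W$,
\begin{equation}
g^\top(abw)(H)\,g\ge0\qquad\text{and}\qquad g^\top H^{-1}(abw)(H)\,g\ge0.
\label{eq:cone}
\end{equation}
\end{lemma}

\begin{proof}
A positive definite matrix $M$ with nonpositive off-diagonal entries has an entrywise nonnegative inverse. This follows from the Neumann series in $I-M/\norm M$.

Let $\mathcal K=\operatorname{span}\{H^ig:i\ge0\}$ have dimension $\nu$. If $k>\nu$, replacing $k$ by $\nu$ does not change $p$, so assume $k\le\nu$. Let $v_1=g/\norm g,v_2,\dots,v_\nu$ be the orthonormal Lanczos basis of $\mathcal K$. Choose the signs so that the tridiagonal matrix $J$ of $H|_{\mathcal K}$ has negative entries next to the diagonal. Let $\mathcal C$ be the cone of nonnegative combinations of the $v_i$. By the fact above, $H^{-1}$ and $w(H)$ map $\mathcal C$ into itself. Any two vectors of $\mathcal C$ have a nonnegative inner product. It therefore suffices to show that $a(H)v_1\in\mathcal C$ for $a\in\{p,q,h,f\}$.

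Let $J_k$ be the leading $k\times k$ block of $J$, and let $K=J_k^{-1}$, which is entrywise nonnegative. For a polynomial $a$ of degree less than $k$, tridiagonality gives
\begin{equation}
a(H)v_1=\sum_{i=1}^k a(J_k)_{i1}v_i.
\label{eq:lanczos}
\end{equation}
Consider the candidate $p(\lambda)=\det(I-\lambda K)$. It satisfies $p(J_k)=0$, so $q(J_k)=K$, and \eqref{eq:lanczos} gives
\[
p(H)v_1=v_1-Hq(H)v_1=-J_{k+1,k}K_{k1}v_{k+1}\in\mathcal C,
\]
where the right side is read as zero if $k=\nu$. This verifies \eqref{eq:galerkin}. The minimizer is unique for $k\le\nu$, so the candidate is the residual polynomial, and $S=\operatorname{tr}K>0$.

The polynomials $q,h,f$ have degree less than $k$, and their values at $J_k$ are $K$, $K^2$ and $SK-K^2$. The first two matrices are entrywise nonnegative. For the third,
\[
(SK-K^2)_{ij}=\sum_{l=1}^kK_{ll}\Big(K_{ij}-\frac{K_{il}K_{lj}}{K_{ll}}\Big).
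\]
The bracket vanishes if $l\in\{i,j\}$. Otherwise, by the Schur complement formula, it is an entry of the inverse of the matrix obtained from $J_k$ by deleting row and column $l$. That inverse is again nonnegative. Now \eqref{eq:lanczos} completes the proof.
\end{proof}

For the rest of the appendix let $n=2k+1$, and let $\chi$ be the Chebyshev-type polynomial of degree $k$ defined by
\[
\chi(n^2\sin^2\theta)=\frac{\sin n\theta}{n\sin\theta}=\frac1n\sum_{\abs m\le k}\cos2m\theta.
\]
It has $\chi(0)=1$, and its zeros are $\lambda_i=n^2\sin^2(i\pi/n)\in[4i^2,\pi^2i^2]$ for $1\le i\le k$. On $[0,n^2]$,
\begin{equation}
\abs{\chi(z)}\le1,\qquad z\chi(z)^2\le\min\{1,z\}\le z^{1/4}.
\label{eq:chi}
\end{equation}

\begin{lemma}[Storing past targets]
\label{lem:store}
Let $k,t\ge1$, $0<\varepsilon<1$ and $\Lambda=(9/(\gamma\varepsilon))^8$. There is an instance satisfying Assumption~\ref{ass:main}, with condition number at most $k^2\Lambda^{t-1}$, and a start with $\norm{x_0}=1$ and $y_0=0$, such that
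\[
\norm{x_t}=\gamma^t,\qquad\norm{y_t}^2\ge(1-\varepsilon)^5\,r^2\sum_{j=1}^t\gamma^{2j}.
\]
\end{lemma}

\begin{proof}
\emph{The instance.} Let $v\in\mathbb R^k$ be the unit vector with $v_i=c\lambda_i^{-1/2}$, $c>0$. We have $c^{-2}=\sum_i\lambda_i^{-1}\le\pi^2/24$ and $c^2\le\lambda_1\le\pi^2$. Hence
\begin{equation}
c^2\ge2,\qquad\sum_iv_i^2\lambda_i^{1/4}\le\pi^2\sum_{i\ge1}(2i)^{-3/2}<10.
\label{eq:v}
\end{equation}
Take $H=\bigoplus_{j=1}^t\Lambda^j\diag(\lambda_1,\dots,\lambda_k)$. Its condition number is as claimed, because $\abs{\sin k\theta}\le k\abs{\sin\theta}$ gives $\lambda_k\le k^2\lambda_1$. Let $A$ be $\gamma$ times the cyclic shift of an orthonormal basis $a_0,\dots,a_t$, and put $x_0=a_0$. Let $Ra_0=0$. For $j\ge1$, let $Ra_j$ equal $rv$ in block $j$ and zero elsewhere. Then $\norm R=r$, and $u_j$ is $r\gamma^jv$ placed in block $j$.

Write the $j$th residual polynomial as $\lambda\mapsto p_j(\lambda/\Lambda^j)$. By \eqref{eq:cg}, block $l$ of $y_j$ vanishes for $l>j$. For $l\le j$ its $i$th entry is
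\begin{equation}
r\gamma^lv_i\,\big(1-p_l(\lambda_i)\big)\prod_{m=1}^{j-l}p_{l+m}(\Lambda^{-m}\lambda_i).
\label{eq:entry}
\end{equation}

\emph{The residual polynomials.} We prove by induction on $j$ that
\begin{equation}
\abs{p_j-\chi}\le\varepsilon\quad\text{on }[0,n^2].
\label{eq:close}
\end{equation}
Assume this for all earlier steps. By \eqref{eq:entry}, entry $i$ of block $j-m$ of $y_{j-1}$ has modulus at most $2^mr\gamma^{j-m}v_i$. Compare $p_j$ with $\chi$ in the minimization that defines step $j$. Keep only block $j$ in the energy of $p_j$, and note that $\chi$ annihilates this block. After division by $\Lambda^jr^2\gamma^{2j}$, \eqref{eq:chi} and \eqref{eq:v} give
\[
2\sum_{i=1}^kp_j(\lambda_i)^2\le\sum_{m\ge1}\Big(\frac4{\gamma^2}\Big)^m\sum_iv_i^2(\Lambda^{-m}\lambda_i)^{1/4}\le10\sum_{m\ge1}\Big(\frac{4\varepsilon^2}{81}\Big)^m\le\varepsilon^2.
\]
The function $F(\theta)=(p_j-\chi)(n^2\sin^2\theta)$ is an even trigonometric polynomial of degree at most $k$ in $2\theta$, with $F(0)=0$. Apply Cauchy--Schwarz to its $n$ Fourier coefficients, and then the discrete Parseval identity:
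\[
F(\theta)^2\le\sum_{\abs i\le k}F(i\pi/n)^2=2\sum_{i=1}^kp_j(\lambda_i)^2\le\varepsilon^2.
\]
This proves \eqref{eq:close}.

\emph{The stored mass.} Markov's inequality says that a polynomial of degree at most $k$ on an interval of length $L$ satisfies $\max\abs{p'}\le(2k^2/L)\max\abs p$. Since $\abs{p_j}\le2$ on $[0,n^2]$, it gives $p_j(z)\ge1-z$ there. If $\lambda_i\le\varepsilon\Lambda/2$, the product in \eqref{eq:entry} is therefore at least $1-\sum_{m\ge1}\Lambda^{-m}\lambda_i\ge1-\varepsilon$. The whole entry is then at least $(1-\varepsilon)^2r\gamma^lv_i$. By \eqref{eq:v}, the other indices carry mass $\sum v_i^2\le10(\varepsilon\Lambda/2)^{-1/4}\le\varepsilon$. So block $l$ of $y_t$ has squared norm at least $(1-\varepsilon)^5r^2\gamma^{2l}$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:minimax}}

We must show that the right side of \eqref{eq:minimax} is an upper bound and that both of its terms are approached.

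Let $y_+=\CG_k(y,u)$. Lemma~\ref{lem:cone} gives the classical inequality
\[
(y_+-u)^\top(y-y_+)=g^\top H^{-1}(pq)(H)g\ge0,
\]
and the left side is zero if $y=u$. Hence
\begin{equation}
\norm y^2+\norm u^2-\norm{y_+}^2=\norm{y+u-y_+}^2+2(y_+-u)^\top(y-y_+)\ge0.
\label{eq:onestep}
\end{equation}
Summing over the steps and using $\norm{u_j}\le r\gamma^j\norm{x_0}$, we obtain
\[
\norm{e_t}^2\le\norm{y_0}^2+\Big(\gamma^{2t}+r^2\sum_{j=1}^t\gamma^{2j}\Big)\norm{x_0}^2.
\]
This is the upper bound.

Lemma~\ref{lem:store} with $\varepsilon\to0$ approaches the second term. For the first, take an instance from that lemma and scale $x_0$ to norm $\delta>0$. Append a follower coordinate with curvature $\lambda_0$, target zero and initial value one. In the original run, the gradient at step $j$ has nonzero components at the $k$ distinct eigenvalues of block $j$. So \eqref{eq:galerkin} is a nonsingular linear system for the coefficients of $p$. While the new coordinate stays bounded, it perturbs this system by $O(\lambda_0^2)$. By induction on $j$, as $\lambda_0\to0$, the residual polynomials converge to the original ones and the new coordinate of $y_j$ tends to one. Thus $\Amp_{k,t}\ge(1+\delta^2)^{-1/2}$ for every $\delta>0$.

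Finally,
\[
\gamma^{2t}+r^2\sum_{j=1}^t\gamma^{2j}=\gamma^{2t}\cdot1+(1-\gamma^{2t})\,\frac{r^2\gamma^2}{1-\gamma^2}
\]
is a convex combination, and taking the supremum over $t$ gives \eqref{eq:peak}.

\subsection*{Proof of Theorem~\ref{thm:average}}

The theorem follows from a one-step comparison. Let $y_+=\CG_k(y,u)$, $S=-p'(0)$ and $\phi(\lambda)=(1+S\lambda)^{-1}$. We claim that, for every $w\in\mathcal W$,
\begin{equation}
\norm{y_+}_w^2\le\norm y_{\phi w}^2+2\norm u_{(1-\phi)w}^2.
\label{eq:compare}
\end{equation}
If $y=u$, then $p=\phi=1$ and there is nothing to prove. Otherwise $0<\phi<1$ on the spectrum. In each coordinate of an eigenbasis of $H$, completing the square in $u$ gives
\[
\phi(u+d)^2+2(1-\phi)u^2-(u+pd)^2=(1-\phi)u^2+2(\phi-p)ud+(\phi-p^2)d^2\ge\Delta d^2,
\]
where
\[
\Delta=\phi-p^2-\frac{(\phi-p)^2}{1-\phi}.
\]
It remains to show that $d^\top(w\Delta)(H)d\ge0$, although $\Delta$ can take negative values.

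We use the polynomials of Lemma~\ref{lem:cone}. Their definitions give
\[
1-\phi=S\lambda\phi,\qquad\phi-p=\lambda^2\phi h,\qquad h+f=Sq,\qquad q^2=q(\lambda h+Sp)=h-ph+Spq.
\]
From the last two identities,
\[
\frac{\lambda h^2}S=\frac{qh}S-ph=q^2-\frac{qf}S-ph=h-2ph+Spq-\frac{qf}S.
\]
Writing $\phi-p^2=(\phi-p)+\lambda pq$ and using $1/\lambda-S\phi=\phi/\lambda$, we obtain
\begin{equation}
\frac\Delta{\lambda^2}=\phi h+\frac{pq}\lambda-\phi\,\frac{\lambda h^2}S=\phi\Big(\frac{pq}\lambda+2ph+\frac{qf}S\Big).
\label{eq:identity}
\end{equation}
Since $g=Hd$ and $\phi w\in\mathcal W$, each of the three terms contributes a nonnegative amount to $d^\top(w\Delta)(H)d$ by \eqref{eq:cone}. This proves \eqref{eq:compare}.

Apply \eqref{eq:compare} at step $j$ with the weight $w_j\in\mathcal W$. It reads
\[
\norm{y_j}_{w_j}^2\le\norm{y_{j-1}}_{w_{j-1}}^2+2\norm{u_j}_{E_j}^2,
\]
and summing over $j$ gives \eqref{eq:average}. The stated properties of the $E_j$ follow from $0\le w_0\le\dots\le w_t=w$.

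\subsection*{Proof of Theorem~\ref{thm:kappa}}

We prove the two sides of \eqref{eq:kappa} separately. Write $\ell=1+\log(1+\kappa/k^2)$.

\emph{Upper bound.} Let $\mu$ and $L$ be the smallest and largest eigenvalues of $H$. Put $\sigma=L/k^2$, $w(\lambda)=\sigma/(\sigma+\lambda)$ and $U=\sup_j\norm{u_j}$. For $j\ge1$ we have $E_j=S_j\lambda w_{j-1}$ with $w_{j-1}$ nonincreasing, so $E_j'\le E_j/\lambda$. Therefore
\[
\sum_{j=1}^t\sup_{\lambda\ge\mu}E_j(\lambda)\le\sum_{j=1}^t\Big(E_j(\mu)+\int_\mu^\infty E_j(\lambda)\frac{d\lambda}\lambda\Big)\le1+\int_\mu^\infty w(\lambda)\frac{d\lambda}\lambda=1+\log\Big(1+\frac\sigma\mu\Big)\le\ell.
\]
Theorem~\ref{thm:average} now gives $\norm{y_t}_w\le\norm{y_0}+\sqrt{2\ell}\,U$.

For the complementary weight, use $1-w\le\lambda/\sigma$ and compare the residual polynomial with $\chi(n^2\lambda/L)$. By \eqref{eq:chi},
\[
\norm{y_t-u_t}_{1-w}\le\sigma^{-1/2}\norm{y_t-u_t}_H\le\frac kn\norm{y_{t-1}-u_t}\le\tfrac12\norm{y_{t-1}}+\tfrac12U.
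\]
Hence
\[
\norm{y_t}\le\norm{y_t}_w+\norm{y_t}_{1-w}\le\norm{y_0}+\big(\sqrt{2\ell}+\tfrac32\big)U+\tfrac12\norm{y_{t-1}}.
\]
By induction, $\norm{y_t}\le2\norm{y_0}+6\sqrt\ell\,U$, for any bounded sequence of targets. With $U\le r\norm{x_0}$, the amplification is at most $3+6r\sqrt\ell$. By \eqref{eq:peak} it is also at most $1+r/\sqrt{1-\gamma}$.

\emph{Lower bound.} Horizon zero gives the bound $1$. If $\kappa<k^2$, then $\Gamma<2$, and the scalar instance $A=\gamma$, $R=r$, $H=1$ has amplification at least $r/2$. Otherwise apply Lemma~\ref{lem:store} with
\[
\varepsilon=\tfrac12,\qquad t=1+\big\lfloor\tfrac1{29}\log(\kappa/k^2)\big\rfloor.
\]
Since $\Lambda\le36^8<e^{29}$, the condition number is at most $\kappa$. Also $\ell\le2+29t\le31t$. For $\gamma\ge1/2$, concavity of the logarithm gives $\gamma\ge4^{-(1-\gamma)}$, so $\gamma^{2j}\ge1/16$ whenever $j\le1/(1-\gamma)$. Thus
\[
\norm{y_t}^2\ge\frac{r^2}{32\cdot16}\min\Big\{t,\Big\lfloor\frac1{1-\gamma}\Big\rfloor\Big\}\ge\frac{r^2\Gamma}{32\cdot16\cdot31}\ge\frac{r^2\Gamma}{128^2}.
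\]

\subsection*{Proof of Proposition~\ref{prop:simulate}}

We build larger instances on which CG follows \eqref{eq:schedule} arbitrarily closely up to time $T$. By continuity we may assume that every $\eta_t$ is positive. Take $\Lambda>\max_{t\le T}1/\eta_t$, so that also $\Lambda>\norm H$. All limits below are as $\Lambda\to\infty$ with the other data fixed.

\emph{The prescribed polynomials.} Define
\[
p_t(\lambda)=(1-\eta_t\lambda)\prod_{m=1}^{k-1}\Big(1-\frac\lambda{(m+\frac12)\Lambda}\Big),\qquad y_0=0,\qquad y_t=u_t+p_t(H)(y_{t-1}-u_t).
\]
Then $y_t\to\bar y_t$. In particular, $g_t=H(y_{t-1}-u_t)$ stays bounded.

\emph{The extra follower coordinates.} Let $\tilde H=\Lambda\diag(1,\dots,k)$, and let $L_1,\dots,L_k$ be the Lagrange basis polynomials for the nodes $1,\dots,k$. Set
\[
\omega_{t,i}=-\frac{g_t^\top p_t(H)L_i(H/\Lambda)g_t}{p_t(i\Lambda)}.
\]
On the spectrum of $H$, the polynomial $p_t$ is positive and $L_i(\lambda/\Lambda)$ has sign $(-1)^{i-1}$. The number $p_t(i\Lambda)$ has sign $(-1)^i$ and modulus $\Theta(\Lambda)$. Hence $\omega_{t,i}\ge0$ and $\omega_{t,i}=O(\Lambda^{-1})$.

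Let $\tilde d_t\in\mathbb R^k$ have entries $\sqrt{\omega_{t,i}}/(i\Lambda)=O(\Lambda^{-3/2})$. Define recursively
\[
\tilde y_0=0,\qquad\tilde u_t=\tilde y_{t-1}-\tilde d_t,\qquad\tilde y_t=\tilde u_t+p_t(\tilde H)\tilde d_t.
\]
Then $\tilde u_t=O(\Lambda^{-1/2})$ for $t\le T$.

Consider the Hessian $\hat H=H\oplus\tilde H$, the start $(y_{t-1},\tilde y_{t-1})$ and the target $(u_t,\tilde u_t)$. The gradient is $\hat g=(g_t,\tilde H\tilde d_t)$, and for each $i$,
\[
\hat g^\top p_t(\hat H)L_i(\hat H/\Lambda)\hat g=g_t^\top p_t(H)L_i(H/\Lambda)g_t+\omega_{t,i}\,p_t(i\Lambda)=0.
\]
The $L_i$ span the polynomials of degree less than $k$, so \eqref{eq:galerkin} holds. The CG output is therefore exactly $(y_t,\tilde y_t)$.

\emph{The extra leader coordinates.} Fix distinct $\alpha_1,\dots,\alpha_T\in(0,\gamma]$ and put
\[
\tilde A=I_k\otimes\diag(\alpha_1,\dots,\alpha_T),\qquad\tilde R=\frac r{\sqrt T}\,I_k\otimes\mathbf 1^\top.
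\]
The Vandermonde matrix $(\alpha_m^t)_{t,m=1}^T$ is invertible and does not depend on $\Lambda$. Hence there is $\tilde x_0=O(\Lambda^{-1/2})$ with $\tilde R\tilde A^t\tilde x_0=\tilde u_t$ for $1\le t\le T$.

The instance $(A\oplus\tilde A,R\oplus\tilde R,\hat H)$ satisfies Assumption~\ref{ass:main} and has a positive semidefinite leader. Thus
\[
\norm{y_T}\le\Amp_k^{\rm psd}(\gamma,r)\,\norm{(x_0,\tilde x_0)},
\]
and letting $\Lambda\to\infty$ proves the claim.

\subsection*{Proof of Theorem~\ref{thm:sym}}

\paragraph{Part (a).}
By Proposition~\ref{prop:simulate}, it suffices to find a schedule for which \eqref{eq:schedule} is large. Put $B=16N$ and $\tau_j=B^{2N+2j}$ for $1\le j\le N$. On $\mathbb R^N$ take
\[
A=\diag\Big(1-\frac1{B\tau_j}\Big),\quad H=\diag(B^{2j}),\quad x_0=\frac{\mathbf 1}{\sqrt N},\quad R_{jm}=\frac r{\pi(m-j)}\ \ (m\ne j),\quad R_{jj}=0.
\]
Then $A\succeq0$ and $\norm A=1-B^{-(4N+1)}\le\gamma$. Hilbert's inequality gives $\norm R\le r$, since $R$ is a section of a Toeplitz operator whose symbol has modulus $r\abs{1-\theta/\pi}$ on $(0,2\pi)$.

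Use the step $\eta_t=B^{1-2j}/\tau_j$ on the window $W_j=\{\tau_j+1,\dots,2\tau_j\}$, and $\eta_t=0$ outside these disjoint windows. On $W_j$ we have $\eta_t\norm H=B^{1-4j}<1$. Let $T=2\tau_N$.

Fix $j$ and $t\in W_j$. The $m$th diagonal entry of $A^t$ is at least $1-2/B$ if $m\ge j$, and at most $e^{-B}$ if $m<j$. So $x_t$ is within $2/B$ of the vector obtained from $x_0$ by setting its first $j-1$ entries to zero. Consequently $(u_t)_j$ is within $2r/B$ of
\[
z_j=\frac{r\,s_{N-j}}{\pi\sqrt N},\qquad\text{where }s_m=\sum_{i=1}^m\frac1i,
\]
and $\abs{z_j}\le r$.

By \eqref{eq:schedule}, $(\bar y_T)_j$ is a convex combination of the initial value $0$ and the numbers $(u_t)_j\in[-r,r]$. The initial value and the times before $W_j$ have total weight at most $(1-B/\tau_j)^{\tau_j}\le1/B$. The times after $W_j$ have total weight at most
\[
\sum_{t>2\tau_j}\eta_tB^{2j}=\sum_{l>j}B^{1-2(l-j)}\le\frac2B.
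\]
Hence $\abs{(\bar y_T)_j-z_j}\le2r/B+2r\cdot3/B=8r/B$. Using $\sum_{m=0}^{N-1}s_m=N(s_N-1)$ and $s_N\ge\log N$, we conclude that
\[
\norm{\bar y_T}\ge\frac1{\sqrt N}\sum_{j=1}^N(\bar y_T)_j\ge\frac r\pi(s_N-1)-\frac{8r\sqrt N}B\ge r\Big(\frac{\log N}\pi-1\Big).
\]

\paragraph{Part (b).}
Fix a run up to time $t$, and take the weights of Theorem~\ref{thm:average} with $w=1$. The matrices $F_j=E_j(H)^{1/2}R$ satisfy $\sum_{j=1}^t\norm{F_jz}^2\le r^2\norm z^2$ for every $z$. Define a seminorm on sequences by
\[
Q\big((z_j)\big)^2=\sum_{j=1}^t\norm{F_jz_j}^2.
\]
Then \eqref{eq:average} gives
\begin{equation}
\norm{y_t}^2\le\norm{y_0}^2+2\,Q\big((A^jx_0)\big)^2.
\label{eq:Q}
\end{equation}
By Cauchy--Schwarz, any representation $z_j=\sum_mc_{jm}\zeta_m$ with scalars $c_{jm}$ and vectors $\zeta_m$ yields
\begin{equation}
Q\big((z_j)\big)^2\le r^2\Big(\max_j\sum_mc_{jm}^2\Big)\sum_m\norm{\zeta_m}^2.
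\label{eq:factor}
\end{equation}

Assume first that $A\succeq0$, and let $x$ be any vector. For $l\ge0$, let $P_l$ be the spectral projector of $A$ onto the eigenvalues $\alpha$ with $2^l(1-\alpha)\le1$. These projectors decrease, and $P_l=0$ for $l\ge N$. With $l(j)=\lfloor\log_2j\rfloor$, split
\[
A^jx=P_{l(j)}x+(A^j-P_{l(j)})x.
\]

\emph{The projector term.} Let $b_i=4^{-i}\binom{2i}i$ be the Taylor coefficients of $(1-z)^{-1/2}$. They satisfy $\sum_{m=0}^ib_mb_{i-m}=1$, and $b_i^2\le1/(\pi i)$ for $i\ge1$. Hence
\[
\beta:=\sum_{i<N}b_i^2\le1+\frac{1+\log N}\pi.
\]
For $0\le m<N$ put $\zeta_m=\sum_{i=m}^{N-1}b_{i-m}(P_i-P_{i+1})x$. Then $P_lx=\sum_{m=l}^{N-1}b_{m-l}\zeta_m$. The vectors $(P_i-P_{i+1})x$ are orthogonal, so $\sum_m\norm{\zeta_m}^2\le\beta\norm x^2$. By \eqref{eq:factor}, this term has seminorm at most $r\beta\norm x$.

\emph{The remainder.} For $l=l(j)$,
\[
(A^j-P_l)x=(A^{2^l}-P_l)x-\sum_{i=2^l}^{j-1}\frac1{\sqrt i}\cdot\sqrt i\,A^i(I-A)x.
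\]
This is a representation by the vectors $(A^{2^l}-P_l)x$, $l\ge0$, and $\sqrt i\,A^i(I-A)x$, $i\ge1$. Its squared coefficients sum to at most $2$.

To bound the vectors, fix an eigenvalue $\alpha\in[0,1)$ and put $\rho_l=2^l(1-\alpha)$. If $\rho_l\le1$, then $\abs{\alpha^{2^l}-1}\le\rho_l$. If $\rho_l>1$, then $\alpha^{2^l}\le e^{-\rho_l}\le1/(e\rho_l)$. Also $\sum_{i\ge1}i\alpha^{2i}(1-\alpha)^2=\alpha^2/(1+\alpha)^2\le1/4$. The squared norms of all the vectors therefore sum to at most
\[
\Big(\frac43+\frac4{3e^2}+\frac14\Big)\norm x^2\le2\norm x^2.
\]
By \eqref{eq:factor}, the remainder has seminorm at most $2r\norm x$.

Together these bounds give
\begin{equation}
Q\big((A^jx)\big)\le r(\beta+2)\norm x\le r\Big(\frac{\log N}\pi+4\Big)\norm x,
\label{eq:Qbound}
\end{equation}
and \eqref{eq:Q} with $\norm{x_t}\le\norm{x_0}$ proves the bound on $\Amp_k^{\rm psd}$.

For symmetric $A$, write $A=\abs A\,V$, where $V$ is a symmetric orthogonal matrix commuting with $\abs A$. Then $A^jx_0$ equals $\abs A^jx_0$ for even $j$ and $\abs A^jVx_0$ for odd $j$. Applying \eqref{eq:Qbound} to both sequences doubles the bound on $Q^2$, as claimed.

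\paragraph{The asymptotic form.}
Let $L=\log(1/(1-\gamma))$. For large $L$, the integer $N=\lfloor L/(5\log L)\rfloor$ is admissible in (a). Both this integer and the one in (b) satisfy $\log N=(1+o(1))\log L$, which gives \eqref{eq:loglog}.

\subsection*{Proof of Proposition~\ref{prop:iso}}

For the upper bound, let $A=aI$ with $0\le a\le\gamma$. Then $u_j=a^jRx_0$, and Theorem~\ref{thm:average} with $w=1$ gives $\norm{y_t}^2\le\norm{y_0}^2+2\gamma^2r^2\norm{x_0}^2$. For $t\ge1$, adding $\norm{x_t}^2\le\gamma^2\norm{x_0}^2$ gives the claim.

For the strict lower bound, first let $k=1$. Take $H_0$ and $u$ from \eqref{eq:example}, the scalar leader $A=\gamma$, and $R=ru/\norm u$. Start from $x_0=1$ and $y_0=0$. A steepest descent step is continuous wherever the error is nonzero, so \eqref{eq:overshoot} gives
\[
\norm{e_3}^2\to1+\tfrac{1120}{1107}r^2\qquad\text{as }\gamma\to1.
\]
Choose $\gamma_0$ so that, for $\gamma\in(\gamma_0,1)$, the three solves start from nonzero errors and $\norm{e_3}^2>1+r^2\ge\Newt(\gamma,r)^2$.

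Now let $k\ge2$ and fix such a $\gamma$. Put $D=\diag(1,\dots,k-1)$ and $H=H_0\oplus\Lambda D$. Suppose that initial errors $d_\Lambda$ converge to $(d,\tilde d)$ as $\Lambda\to\infty$, where $d\ne0$ and $\tilde d$ has no zero entry. We claim that the errors after $k$ CG iterations converge to $(d_+,0)$, where $d_+$ is the error after one steepest descent step for $H_0$ from $d$.

CG selects the point of least norm in the affine space $\{H^{1/2}p(H)d_\Lambda:\deg p\le k,\ p(0)=1\}$, whose dimension is at most $k$. Let $\psi(\lambda)=\prod_{i=1}^{k-1}(1-\lambda/(i\Lambda))$. The space contains the point $H^{1/2}\psi(H)d_\Lambda\to(H_0^{1/2}d,0)$, and it has the directions
\[
H^{3/2}\psi(H)d_\Lambda\to(H_0^{3/2}d,0),\qquad(H/\Lambda)^{i+1/2}d_\Lambda\to(0,D^{i+1/2}\tilde d)\quad(1\le i<k).
\]
These $k$ limits are linearly independent. The points of least norm therefore converge to that of the limiting affine space, which is $(H_0^{1/2}d_+,0)$. Multiplying by $H^{-1/2}$ proves the claim.

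Finally, let $R$ be the vector $(u,\delta\mathbf 1)$ scaled to norm $r$, with $\delta>0$. The target in the second block is nonzero and changes in every entry at every step, because $0<\gamma<1$. So the claim applies to each of the three solves in turn. As $\Lambda\to\infty$ and then $\delta\to0$, the value of $\norm{e_3}$ tends to its value for $k=1$, which exceeds $\Newt(\gamma,r)$.

\section{Other Inner Solvers}
\label{app:extensions}

\paragraph{Cold starts.}
Setting $y=0$ in \eqref{eq:onestep} recovers the known bound $\norm{\CG_k(0,u)}\le\norm u$ \citep{steihaug1983}. A follower that restarts from zero therefore never exceeds \eqref{eq:newton}.

\paragraph{Residual tolerances.}
Suppose each solve stops once the residual has dropped by a fixed factor $\tau\in(0,1)$. Inequality \eqref{eq:onestep} holds for any number of iterations, so the upper bound in \eqref{eq:peak} persists. For the converse, use Lemma~\ref{lem:store} with $k=1$ and let $\varepsilon\to0$. By \eqref{eq:entry} and \eqref{eq:close}, the residual of solve $j$, divided by $\Lambda^j$, tends to a nonzero vector before the iteration and to zero after it. For small $\varepsilon$, each of the $t$ solves thus stops after exactly one iteration. The worst amplification is again \eqref{eq:peak}, however small $\tau$ is.

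\paragraph{Fixed gradient steps.}
Let $y_t=Dy_{t-1}+(I-D)u_t$ with $D=I-\eta H$ and $0<\eta\le1/\norm H$. Since $\norm{(I-D)D^{m-1}}\le1/m$, the rearrangement inequality gives
\[
\norm{y_t}\le\norm{y_0}+r\norm{x_0}\sum_{m=1}^t\frac{\gamma^{t+1-m}}m\le\norm{y_0}+r\norm{x_0}\sum_{m=1}^t\frac{\gamma^{m}}m\le\norm{y_0}+r\norm{x_0}\log\frac1{1-\gamma}.
\]
This bound is crude, but it already shows that the polynomial growth in \eqref{eq:peak} cannot occur for such a follower.

\end{document}
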